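\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def \pr {\mathbf{Pr}}
\def \E {\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Learning from Interruptions - QoE Trade-offs in Streaming at an Unknown Arrival Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a media player must wait when it does not know the packet arrival rate. A file of $T$ packets is played at rate one. Packets arrive as a Poisson process whose rate is only known to be at least a fixed $\rho\in(0,1)$. At every such rate, the probability of more than $k$ interruptions must be at most $\epsilon$, where $\exp(-T^{1/4})\le\epsilon\le1/2$. The cost is the worst-case expected waiting time beyond that of a deterministic stream of the same rate. We determine the optimal cost for all $k$, up to factors that depend only on $\rho$. It is $(T^2\log\frac1\epsilon)^{\alpha}$ with $\alpha=1/3,\ 2/7,\ 1/4$ for $k=0,1,2$, and each further interruption iterates the logarithm once more, until it reaches one. For fixed $\epsilon$, the square-root law of a known rate thus becomes $T^{2/3}$ with no interruption and $T^{4/7}$ with one, and returns with two. In worst-case cost, two extra interruptions make up for not knowing the rate, uniformly over this range, and one does not. We also give the optimal order when a limit of $k\ge1$ interruptions must never be exceeded, and the leading constant for $k=0$ as $\epsilon\to0$.
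\end{abstract}

\section{Introduction}

A media player has to decide when to start before it has seen much of its connection. If it starts early, playback may freeze, and it must then decide when to resume. Each decision trades waiting time against the risk of another interruption.

ParandehGheibi, M\'edard, Shakkottai and Ozdaglar \cite{PMSO} quantified this trade-off for a file of $T$ packets, Poisson arrivals of rate $R$, and unit play rate. For a small fixed interruption probability, the required initial buffer is bounded if $R>1$, and exceeds $T(1-R)$ by a term of order $\sqrt T$ if $R\le1$. Their receiver is told $R$, and it needs this value to high precision, since an error of $T^{-1/2}$ already uses up the square-root margin. Measuring $R$ that well takes on the order of $T$ packets. A receiver that must measure the rate for itself does, however, keep learning while it plays, and an interruption lets it use what it has learned. We therefore ask: \emph{how much waiting does an unknown rate cost, and how many interruptions are worth as much as knowing it?}

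We answer both questions when the receiver knows only that $R\ge\rho$, for a fixed $\rho\in(0,1)$. It may exceed $k$ interruptions with probability at most $\epsilon$. Its \emph{overhead} is its expected total waiting time minus the wait $T(1/R-1)^+$ of a deterministic stream. The table gives the optimal order of the overhead at the worst rate, for $\exp(-T^{1/4})\le\epsilon\le1/2$. Here $L_j$ is the $j$-fold logarithm of $1/\epsilon$, truncated below at one.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $k=0$ & $k=1$ & $k=2$ & $k\ge3$\\ \hline
known rate & $(TL_1)^{1/2}$ & $(TL_2)^{1/2}$ & $(TL_3)^{1/2}$ & $(TL_{k+1})^{1/2}$\\
unknown rate & $(T^2L_1)^{1/3}$ & $(T^2L_1)^{2/7}$ & $(T^2L_1)^{1/4}$ & $(T^2L_{k-1})^{1/4}$
\end{tabular}
\end{center}
The upper left entry is the square-root law of \cite{PMSO}. To our knowledge the others are new. The policies are explicit, and the converses cover all causal policies, including those that randomize or pause with a non-empty buffer. We also treat $\epsilon=0$ for $k\ge1$, and show that the lower left entry has leading constant $2^{1/3}$ as $\epsilon\to0$.

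Analytical work on prebuffering has mostly taken the channel statistics as given. The results of \cite{PMSO} are extended to other channels in \cite{PMOS}. Combes, Sidi and Elayoubi \cite{CSE} obtain the square-root margin for several links and broad classes of delay distributions, with the rates estimated beforehand. They observe that rate adaptation places the play rate close to the arrival rate, which is where our lower bounds arise. Xu et al.\ \cite{Xu} compute the distribution of the number of interruptions under a fixed rebuffering threshold, and suggest measuring the rate when an interruption occurs. Estimating it during prebuffering has also been proposed \cite{HL}. We know of no earlier converse for a receiver that learns the rate. Our policies borrow from multistage sampling: the pilot sample goes back to Stein \cite{Stein}, and a middle stage that deliberately aims short is used by Hall \cite{Hall} and Bartroff \cite{Bartroff}. The exponents $2/3$ and $4/7$ also occur in batched bandits \cite{PRCS}. There the sequence continues with $8/15$ and never reaches $1/2$, whereas here it reaches $1/2$ at the next step.

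\section{System Overview}

As in \cite{PMSO}, the receiver collects coded packets from its peers, every packet counted is useful, and block boundary effects are ignored. The receiver controls only when playback runs. This section explains informally where the exponents come from; the proofs do not rely on it.

Let $\mu=1/R-1$, and suppose we aim for overhead $\Delta$. After $n$ packets, the necessary wait $\mu^+T$ is known to within about $T/\sqrt n$. At $R=1$ the receiver sees about $\Delta$ packets before it starts. If this decision is final, we need $T/\sqrt\Delta\le\Delta$, that is, $\Delta\ge T^{2/3}$.

Now allow one interruption. A deficit $\mu\approx\Delta^{-1/2}$ cannot be detected before the start, and it empties the buffer after $\Delta^{3/2}$ packets. The final decision is then made with error $T/\Delta^{3/4}$, so $\Delta\ge T^{4/7}$.

With two interruptions the pattern changes. When a buffer of size $\Delta\gg\sqrt T$ runs out, the time it took reveals $\mu$ with small \emph{relative} error. The receiver can then wait for almost all of the time it believes necessary, and little of this wait is wasted. The second interruption comes near the end of the file, when little remains to be predicted.

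\section{System Model and QoE Metrics}

Let $A(t)$ be a Poisson process of rate $R\ge\rho$, with arrival times $S_1<S_2<\cdots$ and $S_0=0$. Let $\mathcal F_t$ be generated by the arrivals up to time $t$ and an independent random seed. We let the process continue after $S_T$. This only strengthens the converses, and our policies ignore the extra arrivals. Write
\[
\mu=\frac1R-1,\qquad Y_n=S_n-n=\mu n+\xi_n,\qquad \hat\mu_n=\frac{Y_n}{n}.
\]
Thus $\xi_n$ is a centered random walk with step variance $1/R^2$.

A \emph{policy} is a sequence of finite stopping times $\sigma_1,\dots,\sigma_T$ with $\sigma_n\ge S_n$ and $\sigma_{n+1}\ge\sigma_n+1$. Packet $n$ starts to play at time $\sigma_n$, when the user has waited for a total of $W_n=\sigma_n-(n-1)$. The number of interruptions up to that time is
\[
K_n=\#\{i<n: W_{i+1}>W_i\}.
\]
The threshold rule of \cite{PMSO} starts at $\sigma_1=S_D$, where $D$ is the initial buffer size.

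Our Quality of Experience (QoE) metrics are $K=K_T$ and $W=W_T$. The \emph{overhead} of a policy at rate $R$ is
\[
V(R)=\E_R[W]-\mu^+T .
\]
Every policy has $W\ge0$ and $W\ge Y_T+1$, so $V(R)\ge0$. A policy is \emph{safe at $R$} if $\pr_R\{K>k\}\le\epsilon$.

Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from line to line.

\section{Optimal QoE Trade-offs}

The optimal overheads for an unknown and for a known rate are
\[
\Delta_k^*(T,\epsilon)=\inf_{\text{safe at all }R\ge\rho}\ \sup_{R\ge\rho}V(R),
\qquad
\Delta_k^\circ(T,\epsilon)=\sup_{R\ge\rho}\ \inf_{\text{safe at }R}V(R).
\]
We work in the range
\begin{equation}\label{range}
T\ge2,\qquad \exp(-T^{1/4})\le\epsilon\le\tfrac12 .
\end{equation}
Put $L_1=\max\{1,\log\frac1\epsilon\}$ and $L_{i+1}=\max\{1,\log L_i\}$, and define $\Gamma_k=\Gamma_k(T,\epsilon)$ by
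\[
\Gamma_0=(T^2L_1)^{1/3},\qquad \Gamma_1=(T^2L_1)^{2/7},\qquad \Gamma_k=(T^2L_{k-1})^{1/4}\quad(k\ge2).
\]
Since $1\le L_i\le T^{1/4}$, all of these are at least $\sqrt T$, and
\begin{equation}\label{sizes}
\Gamma_0\le T^{3/4},\qquad \Gamma_1\le T^{9/14},\qquad \Gamma_k\le T^{9/16}\quad(k\ge2).
\end{equation}
If $L_{i+1}>1$, then $L_i=e^{L_{i+1}}\ge2L_{i+1}$. Therefore
\begin{equation}\label{sum}
\sum_{i:\,L_i>1}\sqrt{L_i}\,e^{-L_{i+1}}\le\sum_{i:\,L_i>1}L_i^{-1/2}\le4 .
\end{equation}

Our policies estimate $\mu$ at random times. The following maximal inequality, of the kind used in \cite{PMSO}, controls all sample sizes at once.

\begin{lemma}\label{G_lemma}
For $0<s\le1/\rho$, let $G(s)=\sup_{n\ge0}(|\xi_n|-sn)$. For all $R\ge\rho$ and $x>0$,
\[
\pr_R\{G(s)\ge x\}\le2e^{-\rho^2sx/2}.
\]
In particular $\E_R[(sG(s))^2]\le C$, and with $\kappa=8/\rho^2$,
\begin{equation}\label{G_tail}
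\pr_R\{G(s)>\kappa\ell/s\}\le\tfrac12e^{-2\ell}\qquad\text{for all }\ell\ge1.
\end{equation}
Moreover, for $1\le n\le T$,
\begin{equation}\label{basic}
|\hat\mu_n-\mu|\le s+G(s)/n,\qquad Y_n\le\mu^+T+sT+G(s).
\end{equation}
\end{lemma}
\begin{proof}
Let $u=\rho^2s/2$, so that $u/R\le\frac12$. Since $-y-\log(1-y)\le y^2$ for $|y|\le\frac12$, we have $\log\E_R[e^{\pm u\xi_1}]\le u^2/R^2\le us$. Hence $e^{u(\pm\xi_n-sn)}$ is a non-negative super-martingale for either sign, and the maximal inequality gives the tail bound. The second moment and (\ref{G_tail}) follow from it, and (\ref{basic}) follows from the definition of $G(s)$.
\end{proof}

We use \emph{level policies}. Such a policy observes the first $n_0\ge0$ arrivals and chooses a positive level $\lambda_0\ge S_{n_0}$. For $j\ge1$, let
\[
N_j=\min\{n\le T: Y_n>\lambda_{j-1}\},
\]
with $N_0=1$. If there is no such $n$, then $N_j$ and all later indices are infinite. Otherwise the policy chooses a level $\lambda_j\ge Y_{N_j}$ when packet $N_j$ arrives. Packets $N_j\le n<N_{j+1}$ start at times $n+\lambda_j$. This rule is causal, $K>k$ implies $N_{k+1}\le T$, and $W$ is one plus the last level chosen. Note that $\hat\mu_{N_j}>0$ for $j\ge1$, so $T\hat\mu_{N_j}\ge Y_{N_j}$. For $j>k$ we always take $\lambda_j=Y_{N_j}$.

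\begin{theorem}\label{ach_thm}
\emph{[Achievability]} For all $k\ge0$ and all $T,\epsilon$ satisfying (\ref{range}),
\begin{description}
\item[(a)] $\Delta_k^*(T,\epsilon)\le C\,\Gamma_k$,
\item[(b)] $\Delta_k^\circ(T,\epsilon)\le C\sqrt{TL_{k+1}}$.
\end{description}
\end{theorem}

\begin{proof}
Let $b=2\kappa+2$. Every policy below will satisfy $\pr_R\{K>k\}\le e^{-2L_1}\le\epsilon/2$. Statements about $\lambda_j$ refer to the event $N_j\le T$.

\emph{Part (a):} Put $\Delta=\Gamma_k$, $s=\Delta/T$, $G=G(s)$ and $U=sG$, and note that $1/s\le\Delta$. By (\ref{basic}), all levels with $j>k$ are at most $\mu^+T+\Delta+G$, and $\E[G]\le C\Delta$. It remains to prove safety, and to bound the mean excess of the levels with $j\le k$ over $\mu^+T$ by $C\Delta$.

\emph{Case I ($k=0$):} Here $L_1=\Delta s^2$. Take $n_0=\lceil\Delta\rceil$ and
\[
\lambda_0=S_{n_0}+T\hat\mu_{n_0}^++b\Delta .
\]
Except with probability $e^{-2L_1}$, we have $G\le\kappa L_1/s=\kappa\Delta s$. Then (\ref{basic}) gives $\mu^+T\le T\hat\mu_{n_0}^++(1+\kappa)\Delta$, and hence $Y_n\le\lambda_0$ for all $n\le T$. Also,
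\[
\lambda_0\le\mu^+T+S_{n_0}+(1+b)\Delta+U/s^2 .
\]
Since $1/s^2\le\Delta$, the excess has mean at most $C\Delta$.

\emph{Case II ($k=1$):} Let $a=\Delta^{3/2}$. Then $L_1=as^2$, and $a\le T$ by (\ref{sizes}). Take $n_0=\lceil\Delta\rceil$ and
\[
\lambda_0=S_{n_0}+a\hat\mu_{n_0}^++\Delta,\qquad
\lambda_1=T\hat\mu_{N_1}+b\Delta\Big(1+\frac a{N_1}\Big).
\]
Except with probability $e^{-2L_1}$, we have $G\le\kappa as\le\kappa\Delta$. Then (\ref{basic}) gives, for all $n\le T$,
\[
Y_n\le T\hat\mu_{N_1}+2\Delta+TG/N_1+G\le T\hat\mu_{N_1}+(2+\kappa)\Delta+\kappa\Delta a/N_1\le\lambda_1 .
\]
This proves safety. Next, let $s_0=\Delta^{-1/2}=\Delta/a$ and $U_0=s_0G(s_0)$. Since $N_1>n_0\ge\Delta$, both $\hat\mu_{n_0}$ and $\hat\mu_{N_1}$ are within $s_0(1+U_0)$ of $\mu$. Thus
\[
a(\hat\mu_{n_0}^++s_0)\le\lambda_0<N_1\hat\mu_{N_1}\le N_1\big(\hat\mu_{n_0}^++2s_0(1+U_0)\big),
\]
so $a/N_1\le2+2U_0$. Using $TG/N_1=(\Delta/L_1)\,U\,a/N_1$, we obtain
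\begin{align*}
\lambda_0&\le\mu^+T+S_{n_0}+\Delta(2+U_0),\\
\lambda_1&\le\mu^+T+\Delta\big[1+U(2+2U_0)+b(3+2U_0)\big].
\end{align*}
Both excesses have mean at most $C\Delta$, by Lemma \ref{G_lemma} and the Cauchy--Schwarz inequality.

\emph{Case III ($k\ge2$):} If $k\ge3$ and $L_{k-2}=1$, then $\Gamma_k=\Gamma_{k-1}$, and we use the policy for $k-1$. So assume that $k=2$ or $L_{k-2}>1$. Put
\[
\gamma=T/\Delta^2=L_{k-1}^{-1/2}\le1,\qquad h=\gamma T,\qquad \ell_j=L_{k+1-j},\qquad v_j=\frac{T-N_j}{\gamma N_j}.
\]
Take $n_0=0$, $\lambda_0=\Delta$, and
\[
\lambda_1=\max\Big\{Y_{N_1},\ \frac{T(\hat\mu_{N_1}+2s)}{1+\gamma}\Big\},\qquad
\lambda_j=T\hat\mu_{N_j}+b(1+v_j)\sqrt{h\ell_j}\quad(2\le j\le k).
\]

First, we show that the second interruption comes late. From $N_1\hat\mu_{N_1}>\Delta$ we get $G/N_1\le\gamma U\hat\mu_{N_1}$. By (\ref{basic}),
\[
\hat\mu_{N_2}\le\hat\mu_{N_1}+2s+2G/N_1\le(\hat\mu_{N_1}+2s)(1+2\gamma U).
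\]
Since $N_2\hat\mu_{N_2}>\lambda_1$, it follows that $T/N_2\le(1+\gamma)(1+2\gamma U)\le1+\gamma(1+4U)$. Hence
\begin{equation}\label{late}
v_j\le1+4U,\qquad T/N_j\le2+4U\qquad(j\ge2).
\end{equation}

Second, we show that
\begin{equation}\label{rare}
\pr_R\{N_{j+1}\le T\}\le e^{-2\ell_j}\qquad(2\le j\le k),
\end{equation}
which for $j=k$ is safety. Write $N=N_j$ and $s_j=\sqrt{\ell_j/h}$. Then $s_j\le1$, because $h\ge T^{7/8}$. Let $G'=\sup_{n\ge N}(|\xi_n-\xi_N|-s_j(n-N))$. By the strong Markov property, given $N\le T$ it has the law of $G(s_j)$. For $N<n\le T$,
\begin{align*}
Y_n-T\hat\mu_N&\le Y_n-n\hat\mu_N=(\xi_n-\xi_N)-(n-N)\frac{\xi_N}N\\
&\le2s_j(T-N)+G'+\frac{T-N}{N}G(s_j)\\
&\le2v_j\sqrt{h\ell_j}+G'+v_jG(s_j),
\end{align*}
where the last line uses $T-N=\gamma v_jN\le hv_j$. So $N_{j+1}\le T$ requires $G'$ or $G(s_j)$ to exceed $\kappa\sqrt{h\ell_j}=\kappa\ell_j/s_j$. Now (\ref{G_tail}) gives (\ref{rare}).

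Third, we bound $\lambda_1$. Its first entry is covered by (\ref{basic}). For the second, apply (\ref{basic}) with the slope $s'=s+\gamma\mu^+\le1/\rho$. This gives $\hat\mu_{N_1}\le(1+\gamma)\mu^++s+G(s')/N_1$, and so
\begin{equation}\label{aim}
\frac{T(\hat\mu_{N_1}+2s)}{1+\gamma}\le\mu^+T+3\Delta+\frac T\Delta\,G(s')X,
\end{equation}
where $X=\Delta/N_1$, with $X=0$ if $N_1=\infty$. If $X\ge x>4\mu^+$, then $Y_{N_1}>\Delta/2+xN_1/2$, so $\xi_{N_1}\ge\Delta/2+xN_1/4$. Lemma \ref{G_lemma} yields
\[
\pr_R\{X\ge x\}\le2e^{-\rho^2x\Delta/16}\qquad\text{for }4\mu^+<x\le4/\rho .
\]
Since $X\le\Delta$ and $1/\Delta\le s$, we obtain
\[
\E[X^2]\le16(\mu^+)^2+C\Delta^{-2}+2\Delta^2e^{-\rho\Delta/4}\le C(\mu^++1/\Delta)^2\le C(s'/\gamma)^2 .
\]
By the Cauchy--Schwarz inequality, the last term of (\ref{aim}) has mean at most $CT/(\gamma\Delta)=C\Delta$.

Finally, (\ref{basic}) and (\ref{late}) give $T\hat\mu_{N_j}\le\mu^+T+\Delta+(2+4U)G$ for all $j\ge2$ simultaneously, and $\E[(2+4U)G]\le C/s\le C\Delta$. By (\ref{late}), (\ref{rare}) and the Cauchy--Schwarz inequality, the margins of $\lambda_2,\dots,\lambda_k$ have total mean at most
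\[
b\sum_{j=2}^k\sqrt{h\ell_j}\;\E[2+4U;\,N_j\le T]\le C\sqrt{h\ell_2}+C\sqrt h\sum_{j=3}^k\sqrt{\ell_j}\,e^{-\ell_{j-1}}\le C\Delta .
\]
The last step uses (\ref{sum}) and $h\ell_2=\Delta^2$.

\emph{Part (b):} As before, we may assume that $k=0$ or $L_k>1$. With $\ell_j=L_{k+1-j}$, take $\lambda_0=\mu^+T+b\sqrt{T\ell_0}$ and $\lambda_j=\max\{Y_{N_j},\,\mu^+T+b\sqrt{T\ell_j}\}$ for $1\le j\le k$. Lemma \ref{G_lemma} with $s=\sqrt{\ell_j/T}$ gives $\pr_R\{N_{j+1}\le T\}\le e^{-2\ell_j}$ for $0\le j\le k$, so the policy is safe. With $s=T^{-1/2}$ it gives $\E[\max_{n\le T}(Y_n-\mu^+T)^+]\le C\sqrt T$. Therefore, by (\ref{sum}),
\[
V(R)\le C\sqrt T+b\sqrt{T\ell_0}+b\sum_{j=1}^k\sqrt{T\ell_j}\,e^{-2\ell_{j-1}}\le C\sqrt{TL_{k+1}} .\qedhere
\]
\end{proof}

The two policies that allow interruptions use their first decisions differently. For $k=1$, the initial buffer is sized to last about $\Delta^{3/2}$ packets, so that the final decision has enough data. For $k\ge2$, the initial wait uses no data at all, and the factor $1/(1+\gamma)$ keeps the first rough estimate from causing a long unnecessary pause.

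We turn to the converse. A policy with small overhead is unlikely to have waited much longer than $\mu T$ at any point. A slight shortage of arrivals then forces one more interruption. The shortage can come from a lower rate that the policy has failed to detect, or from bad luck at the same rate.

\begin{lemma}\label{step_lemma}
Let $\Delta\ge\sqrt T$ and $\rho\le R\le1$, and consider a policy with $V(R)\le\Delta$. Let $1\le n<n'\le T$, $j\ge0$ and $0<B\le T$. With $C_0=3+1/\rho$ and $\mu=1/R-1$, put
\[
q=\pr_R\{K_n\ge j\}-C_0\Delta/B,\qquad t=n-1+\mu T+B,\qquad x=(1-R)(T-n')+2B,
\]
and assume $q>0$.
\begin{description}
\item[(a)] If $R'=R-\frac{x+B}{n'-n}\ge\rho$, then $\pr_{R'}\{K_{n'}>j\}\ge q^2(1-\Delta/B)\,e^{-t(R-R')^2/\rho}$.
\item[(b)] If $x\le\nu:=R(n'-n)$, then $\pr_R\{K_{n'}>j\}\ge q^2e^{-4-2x^2/\nu}$.
\end{description}
\end{lemma}
\begin{proof}
Consider the event
\[
F=\{K_n\ge j,\ \sigma_n\le t,\ A(t)\le Rt+B\}\in\mathcal F_t .
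\]
Since $W-\mu T\ge\xi_T$, we have $\E_R[(W-\mu T)^+]\le V(R)+\E_R|\xi_T|\le(1+1/\rho)\Delta$. If $\sigma_n>t$, then $W>\mu T+B$, which has probability at most $(1+1/\rho)\Delta/B$. Also $Rt\le2T$, so $\pr_R\{A(t)>Rt+B\}\le\sqrt{2T}/B$. Hence $\pr_R\{F\}\ge q$.

Let $d=n'-n$ and $H=\{A(t+d)-A(t)\le Rd-x\}$. Under every rate, $H$ is independent of $F$. On $F\cap H$, using $R\mu=1-R$,
\[
A(t+d)\le R(n-1)+(1-R)T+2B+Rd-x=n'-R<n'.
\]
Thus $\sigma_{n'}\ge S_{n'}>t+d\ge\sigma_n+d$. This means $W_{n'}>W_n$, so $K_{n'}>j$.

For (a), Lemma \ref{change_lemma} in the Appendix gives $\pr_{R'}\{F\}\ge q^2e^{-t(R-R')^2/\rho}$. Moreover $Rd-x=R'd+B$, so $\pr_{R'}\{H\}\ge1-\sqrt T/B$. For (b), the same lemma gives $\pr_R\{H\}\ge e^{-4-2x^2/\nu}$.
\end{proof}

Repeating part (b) produces the iterated logarithms.

\begin{lemma}\label{tower_lemma}
For each $C_1\ge1$ there is an $\eta_1>0$, depending only on $C_1$ and $\rho$, with the following property. Assume (\ref{range}), $\Delta\ge\sqrt T$, $\rho\le R\le1$ and $V(R)\le\Delta$. Suppose that the integers $1\le m<T$, $i\ge1$ and $j\ge0$ satisfy
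\[
(1-R)m\le C_1\Delta,\qquad \pr_R\{K_{T-m}\ge j\}\ge1/C_1,\qquad \Delta^2\le\eta_1mL_i .
\]
Then $\pr_R\{K_{T-\lceil m/L_1\rceil}\ge j+i\}\ge e^{-L_1/8}$.
\end{lemma}
\begin{proof}
Here $C$ may also depend on $C_1$, and $\eta_1$ is taken small. The last hypothesis gives $L_i\ge1/\eta_1$, so $L_l=e^{L_{l+1}}$ for $l<i$. It also gives $m\ge T/L_1\ge L_1^3$. Put $m_{i+1}=m$, $p_{i+1}=1/C_1$, and
\[
m_l=\lceil m/L_l\rceil,\qquad p_l=e^{-L_l/8}\qquad(1\le l\le i).
\]
Then $m_l\le2m/L_l\le m_{l+1}/2$. We prove by downward induction on $l$ that
\[
\pr_R\{K_{T-m_l}\ge j+i+1-l\}\ge p_l .
\]
The case $l=i+1$ is assumed. To pass from $l+1$ to $l$, use Lemma \ref{step_lemma}(b) with $n=T-m_{l+1}$, $n'=T-m_l$ and $B=2C_0\Delta/p_{l+1}$. Then $q\ge p_{l+1}/2$, $x\le C\Delta/p_{l+1}$ and $\nu\ge\rho m_{l+1}/2$, so
\[
\frac{x^2}\nu\le C\eta_1\frac{mL_i}{m_{l+1}\,p_{l+1}^2}\le C\eta_1L_l .
\]
The second inequality is immediate for $l=i$. For $l<i$, the fraction is at most $L_{l+1}^2e^{L_{l+1}/4}\le Ce^{L_{l+1}}=CL_l$. Since $\nu\ge\rho m/(2L_1)\ge\rho L_1/2$, we get $x^2/\nu^2\le C\eta_1\le1$. Hence $B\le x\le\nu\le T$, as Lemma \ref{step_lemma}(b) requires. The resulting probability is at least $\frac14p_{l+1}^2e^{-4-C\eta_1L_l}$. This is at least $p_l$ for small $\eta_1$, because $p_{l+1}\ge\min\{1/C_1,L_l^{-1/8}\}$ and $L_l\ge1/\eta_1$.
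\end{proof}

\begin{theorem}\label{conv_thm}
\emph{[Converse]} For all $k\ge0$ and all $T,\epsilon$ satisfying (\ref{range}),
\begin{description}
\item[(a)] $\Delta_k^*(T,\epsilon)\ge c\,\Gamma_k$,
\item[(b)] $\Delta_k^\circ(T,\epsilon)\ge c\sqrt{TL_{k+1}}$.
\end{description}
\end{theorem}

\begin{proof}
Every policy has $V(1)\ge\E_1[\xi_T^+]\ge c\sqrt T$, by the central limit theorem. It therefore suffices to bound the larger of $\sqrt T$ and the overhead.

\emph{Part (a):} Take any policy, and let $\Delta=\max\{\sqrt T,\ \sup_RV(R)\}$. We claim that there is an $\eta>0$, depending only on $\rho$, such that if $\Delta<\eta\Gamma_k$, then for some $R\in[\rho,1]$ and some integer $m'<T$,
\begin{equation}\label{claim}
\pr_R\{K_{T-m'}>k\}\ge0.8\,e^{-L_1/8},\qquad m'\ge\Delta T^{1/4}/L_1 .
\end{equation}
This proves (a), since $0.8\,e^{-L_1/8}>\epsilon$ for all $\epsilon\le\frac12$.

By (\ref{sizes}), $\sqrt T\le\Delta<\eta T^{3/4}$. Choosing $\eta$ small thus forces $T$ to be large and $\Delta/T$ to be small. Let $B=100C_0\Delta\le T$.

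For $k=0$, let $m'=\lfloor T/2\rfloor$. Apply Lemma \ref{step_lemma}(a) with $R=1$, $j=0$, $n=1$ and $n'=T-m'$. Here $t=B$ and $1-R'\le C\Delta/T$, so $R'\ge\rho$ and
\[
\pr_{R'}\{K_{T-m'}>0\}\ge0.99^3e^{-C\Delta^3/T^2}\ge0.97\,e^{-C\eta^3L_1}.
\]
This gives (\ref{claim}).

For $k\ge1$, let $\beta=30(100C_0)^{3/2}/\sqrt\rho$, and choose
\[
m=\lceil\beta\Delta^{3/2}\rceil\ \text{ if }k=1,\qquad m=\lfloor T^2/(4\Delta^2)\rfloor\ \text{ if }k\ge2 .
\]
In both cases $\beta\Delta^{3/2}\le m\le T/4$ for large $T$. Indeed, by (\ref{sizes}), $\Delta^{3/2}\le T^{27/28}$ when $k=1$, while $\Delta^{3/2}\le T^{27/32}$ and $T^2/\Delta^2\ge T^{28/32}$ when $k\ge2$. In particular $m\ge\Delta T^{1/4}$.

We lower the rate twice, to
\[
R_1=1-\frac{3B}m,\qquad R_2=R_1-\frac{6B}{T-2m-1}.
\]
Since $1-R_2\le C\Delta/m\le C\Delta^{-1/2}$, both rates are at least $\rho$. Lemma \ref{step_lemma}(a) with $R=1$, $j=0$, $n=1$ and $n'=m+1$ gives
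\[
\pr_{R_1}\{K_{m+1}\ge1\}\ge0.99^3e^{-9B^3/(\rho m^2)}\ge0.99^3e^{-0.01}\ge0.96 .
\]
Apply it again with $R=R_1$, $j=1$, $n=m+1$ and $n'=T-m$. Now $x=5B$ and $R'=R_2$. Moreover $t\le m+C\Delta T/m+B\le Cm$, because $\Delta T\le\Delta^3\le m^2$. Hence
\begin{equation}\label{two}
\pr_{R_2}\{K_{T-m}\ge2\}\ge0.89\,e^{-Cm\Delta^2/T^2}.
\end{equation}

If $k=1$, then $m\Delta^2/T^2\le C\Delta^{7/2}/T^2\le C\eta^{7/2}L_1$, and (\ref{claim}) holds with $m'=m$.

If $k\ge2$, then $m\Delta^2/T^2\le\frac14$, so the probability in (\ref{two}) is at least a constant. Also $(1-R_2)m\le C\Delta$, and $\Delta^2/m\le8\Delta^4/T^2\le8\eta^4L_{k-1}$. For small $\eta$, Lemma \ref{tower_lemma} applies at rate $R_2$ with $j=2$ and $i=k-1$. It gives (\ref{claim}) with $m'=\lceil m/L_1\rceil$.

\emph{Part (b):} Let $\Delta=\max\{\sqrt T,V(1)\}$. Use Lemma \ref{tower_lemma} with $R=1$, $C_1=1$, $m=T-1$, $j=0$ and $i=k+1$. If $\Delta^2\le\eta_1(T-1)L_{k+1}$, then $\pr_1\{K>k\}\ge e^{-L_1/8}>\epsilon$, so the policy is not safe at rate one.
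\end{proof}

The proof of part (a) uses only rates in $[1-CT^{-1/4},1]$. A receiver told in advance that $R$ lies in this interval therefore gains at most a constant factor. The two theorems also tell us how many interruptions the rate is worth.

\begin{corollary}
For every $k\ge0$, we have $\Delta^*_{k+2}(T,\epsilon)\le C\Delta^\circ_k(T,\epsilon)$ throughout the range (\ref{range}). The ratio $\Delta^*_{k+1}(T,\epsilon)/\Delta^\circ_k(T,\epsilon)$ is unbounded on that range.
\end{corollary}
\begin{proof}
We have $\Gamma_{k+2}=\sqrt T\,L_{k+1}^{1/4}\le\sqrt{TL_{k+1}}$. The ratio $\Gamma_{k+1}/\sqrt{TL_{k+1}}$ equals $(T/L_1^3)^{1/14}$ for $k=0$, and $L_k^{1/4}/L_{k+1}^{1/2}$ for $k\ge1$.
\end{proof}

A user who rules out interruptions with certainty must download the whole file \cite{PMSO}. A firm limit of one or more is far cheaper.

\begin{corollary}\label{hard_cor}
For all $k\ge0$ and $T\ge10^4$,
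\[
c\,\Gamma_k(T,1/T)\le\Delta^*_{k+1}(T,0)\le C\,\Gamma_k(T,1/T).
\]
\end{corollary}
\begin{proof}
The pair $(T,1/T)$ satisfies (\ref{range}). Run the policy of Theorem \ref{ach_thm}(a) for this pair, and if interruption $k+1$ occurs, resume only at time $S_T$. Since $S_T\le W+T$ for the original policy, this adds at most $T$ to the wait, with probability at most $1/T$.

For the converse, note that (\ref{claim}) was proved without assuming safety. If $\Delta<\eta\Gamma_k(T,1/T)$, it gives $\pr_R\{K_{T-m'}\ge k+1\}\ge p:=0.8\,T^{-1/8}$ with $m'\ge\Delta T^{1/4}/\log T$. Apply Lemma \ref{step_lemma}(b) with $n=T-m'$, $n'=T$ and $B=2C_0\Delta/p$. For small $\eta$, $T$ is large enough that $x=2B\le\rho m'\le\nu$. Hence $\pr_R\{K>k+1\}>0$.
\end{proof}

Thus firm limits of one, two and three interruptions cost $(T^2\log T)^{\alpha}$ with $\alpha=1/3$, $2/7$ and $1/4$. Overhead $O(\sqrt T)$ is possible exactly when the firm limit is at least $\log^*T-O(1)$, where $\log^*T$ counts the logarithms needed to bring $T$ down to one.

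For $k=0$, the setting of \cite{PMSO}, we can also identify the constant.

\begin{theorem}\label{sharp_thm}
\emph{[Leading constant]} Let $\epsilon\to0$ and $T\to\infty$ within the range (\ref{range}), and put $D=(2T^2\log\frac1\epsilon)^{1/3}$. Then $\Delta_0^*(T,\epsilon)/D\to1$. Moreover, for each $\delta\in(0,1)$, policies that are safe at all $R\ge\rho$ with $k=0$ satisfy $\pr_1\{\sigma_1\le(1-\delta)D\}\to0$.
\end{theorem}

By comparison, a receiver that knows $R=1$ needs at most $(2T\log\frac1\epsilon)^{1/2}$ packets \cite[Theorem 1]{PMSO}.

The policies above wait at least $\sqrt T$ even on a fast connection. This is avoidable, so the bounded waiting found in \cite{PMSO} for $R>1$ does not require knowledge of the rate.

\begin{theorem}\label{fast_thm}
\emph{[Fast arrivals]} The policies of Theorem \ref{ach_thm}(a) can be modified so that they remain safe at all $R\ge\rho$, their overhead does not increase, and $\sup_T\E_R[W]<\infty$ for each fixed $k$, $\epsilon$ and $R>1$. The supremum is over all $T$ satisfying (\ref{range}).
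\end{theorem}

Both proofs are in the Appendix.

\section{Conclusions}

We characterized, up to constant factors, the worst-case trade-off between waiting time and interruptions for Poisson arrivals whose rate is known only to be at least $\rho$. For a fixed failure probability, the overhead is of order $T^{2/3}$ with no interruption, $T^{4/7}$ with one, and $T^{1/2}$ with two. The first two interruptions pay for learning the rate, and later ones pay for reliability. The leading constants for $k\ge1$ remain open, as does the trade-off when the rate drifts during playback.

\appendix

\begin{lemma}\label{change_lemma}
For $F\in\mathcal F_t$ and any rates $R\ge0$ and $R'>0$,
\[
\pr_{R'}\{F\}\ge\pr_R\{F\}^2\,e^{-t(R-R')^2/R'} .
\]
If $Z$ is Poisson with mean $\nu>0$ and $0\le x\le\nu$, then $\pr\{Z\le\nu-x\}\ge e^{-4-2x^2/\nu}$.
\end{lemma}
\begin{proof}
On $\mathcal F_t$, the density of $\pr_R$ with respect to $\pr_{R'}$ is $(R/R')^{A(t)}e^{-(R-R')t}$. Its second moment under $\pr_{R'}$ is $e^{t(R-R')^2/R'}$, so the first claim is the Cauchy--Schwarz inequality. For the second, take $t=1$, $R'=\nu$, $R=(\nu-x-\sqrt\nu)^+$ and $F=\{A(1)\le\nu-x\}$. Then $\pr_R\{F\}\ge\frac12$, by Cantelli's inequality if $R>0$ and trivially otherwise. Finally, $(R-R')^2\le2x^2+2\nu$.
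\end{proof}

The remaining proofs use the lower tail bound
\begin{equation}\label{left}
\pr_R\{\xi_n\le-y\}\le e^{-R^2y^2/(2n)}\qquad(y\ge0),
\end{equation}
which follows from $\log\E_R[e^{-u\xi_1}]=u/R-\log(1+u/R)\le u^2/(2R^2)$ for $u\ge0$.

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp_thm}}:
Write $L=\log\frac1\epsilon$ and fix $\delta\in(0,1)$. By (\ref{range}), $D=o(T)$ and $L=o(D^2/T)$. Also $T/\sqrt D=D/\sqrt{2L}=o(D)$.

\emph{Converse:} Let $u=(1-\delta)D$ and $R=1-(1+\delta)u/T$, so that $\mu T\ge(1+\delta)u$. If $\sigma_1\le u$ and $K=0$, then $Y_T\le W\le u$, so $\xi_T\le-\delta u$. By (\ref{left}) this has probability $o(\epsilon)$ under $\pr_R$. Safety then gives $\pr_R\{\sigma_1\le u\}\le2\epsilon$ eventually.

On $\mathcal F_u$, the log-likelihood ratio of $\pr_1$ to $\pr_R$ is $\Lambda=A(u)\log\frac1R-(1-R)u$. Under $\pr_1$ it has variance $O(L)$ and mean $(1+o(1))(1+\delta)^2(1-\delta)^3L$. Since $(1+\delta)^2(1-\delta)^3<1-\delta$, Chebyshev's inequality gives
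\[
\pr_1\{\sigma_1\le u\}\le\pr_1\{\Lambda>(1-\delta)L\}+2\epsilon\,e^{(1-\delta)L}\to0 .
\]
In particular $V(1)\ge(1-\delta-o(1))D$.

\emph{Achievability:} Let $n_1=\lceil D\rceil$ and $n_2=\lceil D/\rho^2\rceil$. Use the level policy with $n_0=n_1$ if $\hat\mu_{n_1}\le\delta/4$ and $n_0=n_2$ otherwise, and with
\[
\lambda_0=\max\{S_{n_0},\ T\hat\mu_{n_0}^++(1+2\delta)D\}.
\]
All estimates below are uniform in $R\ge\rho$. An interruption requires $\max_{n\le T}\xi_n>\delta D$ or $T(\mu-\hat\mu_{n_0})>(1+\delta)D$. The first event has probability $o(\epsilon)$, by Lemma \ref{G_lemma} with $s=\delta D/(2T)$. For the second, (\ref{left}) gives
\[
\pr_R\{T(\mu-\hat\mu_n)>(1+\delta)D\}\le e^{-R^2(1+\delta)^2Ln/D}.
\]
This is $o(\epsilon)$ for $n=n_2$, and also for $n=n_1$ if $\mu\le\delta/2$. If $\mu>\delta/2$, then (\ref{left}) gives $\pr_R\{n_0=n_1\}\le e^{-\rho^2\delta^2D/32}=o(\epsilon)$. So the policy is eventually safe.

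For the overhead, $\E_R[T|\hat\mu_{n_0}-\mu|]\le CT/\sqrt D=o(D)$. The entry $S_{n_0}=n_0+n_0\hat\mu_{n_0}$ exceeds the other entry of $\lambda_0$ by at most $n_2$. For large $T$ it exceeds it only if $n_0=n_2$ and $\hat\mu_{n_2}\le\delta/8$. This requires $\hat\mu_{n_1}-\hat\mu_{n_2}\ge\delta/8$, which has probability $o(1)$ by Chebyshev's inequality. Later levels exceed $\mu^+T$ by at most $\max_{n\le T}|\xi_n|$, whose mean is $O(\sqrt T)$. Hence $V(R)\le(1+2\delta+o(1))D$. Letting $\delta\to0$ completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{fast_thm}}:
First replace $\sigma_n$ by $\min\{\sigma_n,S_T+n-1\}$. This increases neither $K$ nor $W$, and it ensures $\min\{\sqrt T,S_T\}\le\sigma_1\le W\le S_T$. Next add a test of power one in the sense of Robbins \cite{Robbins}. Let
\[
M=\min\big\{n\ge1: Y_n\le-\sqrt{2n\log(4n^2/\epsilon)}\big\}.
\]
If $S_M<\sigma_1$, start at time $S_M$ and play every packet as early as possible. The total wait is then $\max\{S_M,\ 1+\max_{n\le T}Y_n\}$, which is at most the original wait.

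The original policy fails with probability at most $\epsilon/2$. It suffices to prove the same bound for an early start followed by an interruption. For $R\le1$, stochastic domination and (\ref{left}) give
\[
\pr_R\{M<\infty\}\le\pr_1\{M<\infty\}\le\sum_{n\ge1}\frac\epsilon{4n^2}\le\frac\epsilon2 .
\]
For $R>1$, Lemmas 2 and 3 of \cite{PMSO} show that playback started with $M$ buffered packets is interrupted with probability at most $e^{-(R-1)M}\le R^{-M}$. By the strong Markov property and a change of measure at time $S_M$, the probability in question is at most
\[
\E_R[R^{-M};\,M<\infty]=\E_1[e^{-(R-1)S_M};\,M<\infty]\le\epsilon/2 .
\]

Now fix $R>1$. The walk $Y_n$ has negative drift, so $M$, $S_M$ and $\sup_nY_n$ have exponentially decaying upper tails that do not depend on $T$. Early starts therefore contribute a bounded amount to $\E_R[W]$. There is no early start with probability at most $\pr_R\{S_M\ge\sqrt T\}+\pr_R\{M\ge T\}=O(T^{-2})$. Since $W\le S_T$, this event contributes $O(1)$ by the Cauchy--Schwarz inequality. \hfill$\square$

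\begin{thebibliography}{10}

\bibitem{PMSO}
A.~ParandehGheibi, M.~M\'edard, S.~Shakkottai, and A.~Ozdaglar.
\newblock Avoiding interruptions - {QoE} trade-offs in block-coded streaming media applications.
\newblock arXiv:1001.1937, 2010.

\bibitem{PMOS}
A.~ParandehGheibi, M.~M\'edard, A.~Ozdaglar, and S.~Shakkottai.
\newblock Avoiding interruptions - a {QoE} reliability function for streaming media applications.
\newblock {\em IEEE Journal on Selected Areas in Communications}, 29(5), 2011.

\bibitem{CSE}
R.~Combes, H.~Sidi, and S.-E. Elayoubi.
\newblock Multipath streaming: fundamental limits and efficient algorithms.
\newblock arXiv:1602.07112, 2016.

\bibitem{Xu}
Y.~Xu, E.~Altman, R.~El-Azouzi, M.~Haddad, S.~Elayoubi, and T.~Jimenez.
\newblock Analysis of buffer starvation with application to objective {QoE} optimization of streaming services.
\newblock arXiv:1108.0187, 2011.

\bibitem{HL}
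P.~Y. Ho and J.~Y.~B. Lee.
\newblock Predictive buffering for multi-source video streaming over the {I}nternet.
\newblock In {\em Proc. IEEE GLOBECOM}, 2006.

\bibitem{Stein}
C.~Stein.
\newblock A two-sample test for a linear hypothesis whose power is independent of the variance.
\newblock {\em Annals of Mathematical Statistics}, 16(3), 1945.

\bibitem{Hall}
P.~Hall.
\newblock Asymptotic theory of triple sampling for sequential estimation of a mean.
\newblock {\em Annals of Statistics}, 9(6), 1981.

\bibitem{Bartroff}
J.~Bartroff.
\newblock Optimal multistage sampling in a boundary-crossing problem.
\newblock arXiv:1105.2322.

\bibitem{PRCS}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
\newblock Batched bandit problems.
\newblock {\em Annals of Statistics}, 44(2), 2016.

\bibitem{Robbins}
H.~Robbins.
\newblock Statistical methods related to the law of the iterated logarithm.
\newblock {\em Annals of Mathematical Statistics}, 41(5), 1970.

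\end{thebibliography}

\end{document}
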